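# A LOGARITHMIC BARRIER FOR REGULARIZED BACKWARD ADVECTION-DIFFUSION PROBLEMS WITH FLOW THROUGH THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel method of Drăgănescu and Dupont is motivated by the expectation that an initial state with a history, that is, one produced by the parabolic equation itself, is recovered by $L^2$ Tikhonov regularization at a Hölder rate. We study this question for advection-diffusion equations with smooth, time-independent coefficients and Dirichlet conditions on a smooth bounded domain. If the wind crosses the boundary anywhere, then no nonzero state with a history satisfies a Hölder source condition. The error for the parameter $\beta$ is asymptotic to an explicit multiple of $|\ln\beta|^{-k-1/4}$, where $k$ is a positive integer that equals one for nonnegative releases. With noisy data, no spectral method improves the resulting worst-case rate. We also treat two classes of tangential winds, assuming constant isotropic diffusion. For no-slip winds in dimension at least two, a history guarantees a Hölder condition only if the wind is zero. For incompressible planar winds and constant reaction, the only further possibility is a rigid rotation of a disc or an annulus.

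## 1. Introduction

Let $S(t)$ be the solution operator of a linear advection-diffusion equation, and let $K=S(T)$. The problem of recovering an initial state from the final one,

$$Ku=f, \tag{1.1}$$

is severely ill-posed. Its Tikhonov regularization is the equation

$$H_\beta u_\beta=\beta^{-1}K^*f,\qquad H_\beta=I+\beta^{-1}H,\quad H=K^*K. \tag{1.2}$$

Drăgănescu and Dupont [6] constructed multilevel preconditioners for (1.2) whose quality improves under mesh refinement. Their estimates require $h^p\ll\beta$, where $h^p$ is the discretization error, taken to be comparable to the noise level $\delta$. If the exact state satisfies the Hölder source condition

$$u\in\mathcal R(H^\nu) \tag{1.3}$$

with $1/2<\nu\le1$, then the standard choice $\beta=\delta^{2/(2\nu+1)}$ meets this requirement and gives the error $O(\delta^{2\nu/(2\nu+1)})$ [7].

The argument for (1.3) in [6, Section 1] is a physical one. A pollutant is released some time before it is detected, so the state to be recovered has a *history*: $u=S(\tau)u_0$ with $\tau>0$. It is asserted there that $\tau>T$ gives $\nu>1/2$, under suitable assumptions on the equation that are left unspecified. For self-adjoint equations this is immediate, since $S(\tau)=H^{\tau/(2T)}$. In a similar spirit, [6, Example 6.5] shows for the heat equation that the error of the predicted state $S(t)u_\beta$ falls to $O(\beta)$ at later times. In this article we show how far these two statements extend when there is a wind. The preconditioning estimates of [6] are not in question; our lower bounds concern the accuracy of the solution that they deliver.

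Convergence rates for (1.2) are characterized by the spectral projections of $H$ (Neubauer [13]). For the heat equation these projections are explicit. Hohage [9] identified logarithmic source conditions with Sobolev smoothness, and Hohage and Weidling [10] characterized the logarithmic rates by Besov spaces. With advection, $H$ is in general not a function of the elliptic operator, and those arguments do not apply. For non-self-adjoint equations, logarithmic convexity gives Hölder *stability* for states with a history [1, 11] (see the survey [4]), and Christensen and Johnsen [5] studied $\mathcal R(S(t))$ as a data space. These results do not relate a history to the spectral projections of $H$, and we know of no earlier work that does so with sharp rates.

Throughout, the domain is smooth, bounded and connected, the coefficients are smooth and time-independent, and the boundary condition is of Dirichlet type. Write $a$ for the diffusion matrix, $b$ for the wind, and $n$ for the outer normal. We prove that if $b\cdot n\not\equiv0$ and $u=S(\tau)u_0$ with $0\le u_0\not\equiv0$, then for exact data

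$$\lim_{\beta\to0}\Big(\frac{|\ln\beta|}{2T}\Big)^{5/2}\|u-u_\beta\|^2=\frac{8}{5\pi}\int_{\partial\Omega}(b\cdot n)^2(\partial_nu)^2\sqrt{n\cdot an}\;>0. \tag{1.4}$$

Thus the rate is $|\ln\beta|^{-5/4}$, however long the history and however weak the wind. For a nonzero release of arbitrary sign the rate is $|\ln\beta|^{-k-1/4}$, with a finite integer $k\ge1$. For the same winds, no change of parameter rule or spectral filter gains more than a constant factor over the choice made in [6]. Moreover, the worst-case prediction error stops at $\beta^{1/2+o(1)}$.

The failure of (1.3) is not confined to winds that cross the boundary. For constant isotropic diffusion in dimension at least two, it occurs for generic releases whenever a nonzero wind vanishes on the boundary, even if the wind has compact support. In the plane, with the same diffusion and constant reaction, we classify all incompressible winds. We do not classify slipping winds that are compressible, or slipping winds in dimension three or more.

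The article is organized as follows. After fixing notation in Section 2, we construct nearly orthogonal frequency cutoffs for the non-self-adjoint operator in Section 3. Sections 4 and 5 treat crossing and tangential winds, respectively; Theorems 4.1, 4.2 and 5.1 are the main results. Section 6 contains two examples.

## 2. Notation and problem formulation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$. We write $\|\cdot\|$ for the $L^2(\Omega)$-norm and the associated operator norm, and $\sim$ for quantities whose ratio tends to one. States are real-valued, and spaces are complexified when needed. A smooth function is *flat* on a set if it vanishes there with all its derivatives. Define

$$A=L+b\cdot\nabla+c,\qquad L=-\nabla\cdot(a\nabla),$$

where the coefficients are real and belong to $C^\infty(\overline\Omega)$, and $a$ is symmetric positive definite. The same letters denote the differential expressions and their realizations on $H^2(\Omega)\cap H_0^1(\Omega)$. The adjoint has the same form, with wind $-b$:

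$$A^*=A-2B,\qquad B=b\cdot\nabla+\tfrac12\operatorname{div}b.$$

Let $S(t)=e^{-tA}$, fix $T,\tau>0$, and let $E_\beta$ be the spectral projection of $H$ for $[0,\beta]$. The error for exact data and the cutoff frequency are

$$e_\beta=H_\beta^{-1}u,\qquad \lambda=\frac{|\ln\beta|}{2T},\qquad 0<\beta<1.$$

In particular $\sqrt\beta=e^{-T\lambda}$. We use three known facts; the first two hold for $A^*$ as well.

**[a] Regularity.** The domain $D(A^j)$ consists of all $v\in H^{2j}(\Omega)$ with $A^iv|_\Gamma=0$ for $0\le i<j$, and its graph norm is equivalent to the $H^{2j}$-norm. For $t>0$, the operator $S(t):L^2\to D(A^j)$ is bounded and depends analytically on $t$. It is injective, and its range is dense in $L^2$ (see [5, Section 2.3]).

**[b] Unique continuation.** If $\Gamma_0\subset\Gamma$ is nonempty and open, and $\partial_nS(t)v=0$ on $\Gamma_0$ for all $t>0$, then $v=0$. This follows by extending the solution by zero across $\Gamma_0$. Indeed, a solution of a second-order parabolic equation with smooth coefficients on a connected cylinder is zero if it vanishes on an open subcylinder with the same time interval [14].

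**[c] A Tauberian theorem.** Let $G\ge0$ be bounded and nonincreasing on $(0,\infty)$, and let $I_0>0$. If $\int_0^\infty G(x)(x+\mu)^{-2}dx\sim I_0\mu^{-3/2}$ as $\mu\to\infty$, then $G(x)\sim(2/\pi)I_0x^{-1/2}$. This combines Karamata's theorem for Stieltjes transforms with the monotone density theorem [3, Section 1.7].

**Definition 2.1.** The *index* of a function $u\in C^\infty(\overline\Omega)$ with $u|_\Gamma=0$ is the least integer $k\ge1$ for which $(A^*)^ku|_\Gamma\not\equiv0$, or $\infty$ if there is none. For finite $k$ we define $C_u>0$ by

$$C_u^2=\frac{2}{\pi(4k+1)}\int_\Gamma|(A^*)^ku|^2\sqrt{n\cdot an}. \tag{2.1}$$

For $d=1$ the integral is a sum over the endpoints.

## 3. Frequency cutoffs

In this section we split $L^2$ into a part that decays faster than $e^{-\mu t}$ under $S(t)$ and a part that decays more slowly. To obtain exact constants, the splitting must be asymptotically orthogonal. We therefore work on a narrow sector. For large $\mu$ put

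$$m=(\ln\mu)^2,\qquad \Sigma_\mu=\{-\mu+re^{i\vartheta}:r\ge0,\ |\vartheta|\le1/m\}.$$

Let $\mathcal E_\mu$ be the algebra of functions that are continuous on $\Sigma_\mu$, holomorphic in its interior, and of the form $\mathrm{const}+O(1/|z|)$ at infinity. We apply such functions to operators by the Dunford integral, treating the constant separately [8].

**Lemma 3.1.** *For large $\mu$ the spectrum of $A$ lies in the interior of $\Sigma_\mu$, and*

$$\|\phi(A)-\phi(L)\|\le Cm^2\mu^{-1/2}\sup_{\Sigma_\mu}|\phi|,\qquad \phi\in\mathcal E_\mu.$$

*The same holds for $A^*$.*

*Proof.* Let $z$ lie outside the interior of $\Sigma_\mu$, and put $r=|z+\mu|$. For $x\ge0$,

$$|z-x|\ge(r+x+\mu)\sin\frac1{2m}\ge\frac{r+x+\mu}{3m}.$$

Hence $\|(z-L)^{-1}\|\le3m(r+\mu)^{-1}$ and $\|L^{1/2}(z-L)^{-1}\|\le3m(r+\mu)^{-1/2}$. Since $\|(A-L)v\|\le C\|L^{1/2}v\|$, a Neumann series shows for large $\mu$ that $z-A$ is invertible, with

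$$\|(z-A)^{-1}-(z-L)^{-1}\|\le Cm^2(r+\mu)^{-3/2}.$$

Integration over $\partial\Sigma_\mu$ gives the estimate. ∎

The next lemma is a spectral form of the leading term in the heat content asymptotics [2]. We include a short proof.

**Lemma 3.2.** *Let $g\in C^\infty(\overline\Omega)$ satisfy $I_0:=\int_\Gamma g^2\sqrt{n\cdot an}>0$. Then*

$$G(x):=\|\mathbf 1_{(x,\infty)}(L)g\|^2\sim(2/\pi)I_0x^{-1/2},\qquad x\to\infty.$$

*Proof.* The function $w=g-\mu(L+\mu)^{-1}g$ satisfies $(L+\mu)w=Lg$ in $\Omega$ and $w=g$ on $\Gamma$. Choose $\rho\in C^\infty(\overline\Omega)$, positive in $\Omega$, with $\rho=0$ and $\nabla\rho\cdot a\nabla\rho=1$ on $\Gamma$. For $w_0=ge^{-\sqrt\mu\rho}$ we have

$$|(L+\mu)w_0|\le C(\mu\rho+\sqrt\mu)e^{-\sqrt\mu\rho},$$

and the right-hand side has norm $O(\mu^{1/4})$. Since $w-w_0$ vanishes on $\Gamma$, it follows that $\|w-w_0\|=O(\mu^{-3/4})$. Therefore

$$\mu\int_0^\infty\frac{G(x)\,dx}{(x+\mu)^2}=\langle w,g\rangle\sim\mu^{-1/2}\int_\Gamma\frac{g^2}{|\nabla\rho|}=I_0\mu^{-1/2},$$

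and [c] applies. ∎

**Lemma 3.3.** *Fix an integer $k\ge1$. There are operators $X_\mu$, commuting with $S(t)$, that have the following properties as $\mu\to\infty$, for each fixed $t\ge0$:*

1. *$\|X_\mu\|\le1+o(1)$ and $\|X_\mu-X_\mu^*\|=o(1)$;*
2. *$\|S(t)X_\mu\|\le e^{-t\mu+o(\mu)}$;*
3. *$I-X_\mu=Y_{\mu,t}S(t)$, where $\|Y_{\mu,t}\|\le e^{t\mu+o(\mu)}$;*
4. *$\|X_\mu^*u\|\sim C_u\mu^{-k-1/4}$ for every $u$ of index $k$.*

*Proof.* For $|\arg s|\le1$ let $\Phi(s)=c_0\int_0^se^{-\sigma-1/\sigma}d\sigma$, with $c_0$ chosen so that $\Phi(+\infty)=1$. Integrating along rays and using $\cos1>1/2$, we obtain

$$|\Phi(s)|\le Ce^{-1/(2|s|)},\qquad|1-\Phi(s)|\le Ce^{-|s|/2}.$$

For $z\in\Sigma_\mu$ define

$$s(z)=\Big(\frac{z+\mu}{2\mu}\Big)^m,\qquad \chi(z)=\Big(\frac{\Phi(s(z))-\Phi(s(0))}{1-\Phi(s(0))}\Big)^k.$$

Then $\chi\in\mathcal E_\mu$ is bounded uniformly in $\mu$, has a zero of order $k$ at the origin, and maps $[0,\infty)$ into $[0,1]$.

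Fix $0<\epsilon<1$ and let $\mu$ be large. If $\Re z\le(1-\epsilon)\mu$, then $|s(z)|\le(1-\epsilon/4)^m$. If $\Re z\ge(1+\epsilon)\mu$, then $|s(z)|\ge(1+\epsilon/2)^{m-1}\Re z/(2\mu)$. A growing exponential in $m$ exceeds every power of $\mu$. Thus, for each fixed $M$ and all large $\mu$, we have on $\Sigma_\mu$

$$\begin{aligned}|\chi(z)|&\le e^{-M\mu}&&\text{if }\Re z\le(1-\epsilon)\mu,\\ |1-\chi(z)|&\le e^{-M\Re z}&&\text{if }\Re z\ge(1+\epsilon)\mu.\end{aligned} \tag{3.1}$$

Set $X_\mu=\chi(A)$, so that $X_\mu^*=\chi(A^*)$. Assertion (1) follows from Lemma 3.1. By (3.1), the functions $e^{-tz}\chi$ and $e^{tz}(1-\chi)$ belong to $\mathcal E_\mu$ and are bounded by $Ce^{-t(1-\epsilon)\mu}$ and $Ce^{t(1+\epsilon)\mu}$, respectively. Since $\epsilon$ is arbitrary, Lemma 3.1 gives (2) and (3).

For (4), note that $u\in D((A^*)^k)$ by [a]. Hence $X_\mu^*u=\phi(A^*)g$, where $\phi=\chi/z^k$ and $g=(A^*)^ku$. By (3.1) and the maximum principle on the unit disc, $|\phi|\le e^{-\mu}$ where $\Re z\le(1-\epsilon)\mu$. Consequently $\sup_{\Sigma_\mu}|\phi|\le C\mu^{-k}$, and

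$$\|X_\mu^*u-\phi(L)g\|\le Cm^2\mu^{-k-1/2}=o(\mu^{-k-1/4}).$$

Lemma 3.2 and integration by parts give

$$J(x):=\|L^{-k}\mathbf 1_{(x,\infty)}(L)g\|^2=\frac{G(x)}{x^{2k}}-2k\int_x^\infty\frac{G(y)}{y^{2k+1}}dy\sim C_u^2x^{-2k-1/2}.$$

Finally, (3.1) implies

$$(1-o(1))J((1+\epsilon)\mu)\le\|\phi(L)g\|^2\le J((1-\epsilon)\mu)+e^{-2\mu}\|g\|^2.$$

Let $\mu\to\infty$ and then $\epsilon\to0$. ∎

For $0\le t\le T$ we have $S(t)=S(t)X_\mu+Y_{\mu,T-t}K$. This gives an inequality of logarithmic convexity type (cf. [1, 11]), uniform in $v$ and valid for $A^*$ as well:

$$\|S(t)v\|\le e^{o(\mu)}\big(e^{-t\mu}\|v\|+e^{(T-t)\mu}\|Kv\|\big). \tag{3.2}$$

## 4. Winds that cross the boundary

### 4.1. The regularization error

We first show that the index determines the error, for any wind. We then show that a crossing wind forces the index to be finite.

**Theorem 4.1.** *If $u$ has finite index $k$, then, as $\beta\to0$,*

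$$\|e_\beta\|\sim\|E_\beta u\|\sim C_u\Big(\frac{2T}{|\ln\beta|}\Big)^{k+1/4}.$$

*In particular, (1.3) fails for every $\nu>0$.*

*Proof.* Let $P$ be either $H_\beta^{-1}$ or $E_\beta$. By the spectral theorem, $P$ is a self-adjoint contraction, $\|KP\|\le e^{-T\lambda}$, and $I-P=K^*Z$ with $\|Z\|\le e^{T\lambda}$. Fix $0<\epsilon<1$ and write $X_\pm=X_{(1\pm\epsilon)\lambda}$. Lemma 3.3(3) and (2) give

$$\|P(I-X_-^*)\|=\|Y_{(1-\epsilon)\lambda,T}KP\|\le e^{-\epsilon T\lambda+o(\lambda)},$$

$$\|X_+^*(I-P)\|=\|(KX_+)^*Z\|\le e^{-\epsilon T\lambda+o(\lambda)}. \tag{4.1}$$

Thus, up to terms that are exponentially small in $\lambda$,

$$\|Pu\|\le\|X_-^*u\|,\qquad\|X_+^*u\|\le\|X_+\|\,\|Pu\|.$$

Apply Lemma 3.3(1) and (4), and let $\epsilon\to0$. The last assertion holds because (1.3) implies $\|E_\beta u\|=O(\beta^\nu)$. ∎

**Theorem 4.2.** *Assume $b\cdot n\not\equiv0$ on $\Gamma$. Then $u=S(\tau)u_0$ has finite index for every nonzero $u_0\in L^2(\Omega)$. If in addition $u_0\ge0$, then the index is one and (1.4) holds.*

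*Proof.* Let $\Gamma_0=\{x\in\Gamma:b\cdot n\ne0\}$, and suppose that the index is infinite. By [a], both $A^ju$ and $(A^*)^ju$ then vanish on $\Gamma$ for all $j\ge0$. We claim that $u$ is flat on $\Gamma_0$.

Assume that all derivatives of $u$ of order less than $i$ vanish on $\Gamma_0$, as they do for $i=1$. Then $\partial^\alpha u=n^\alpha\partial_n^iu$ there for $|\alpha|=i$. If $i=2j$, we obtain

$$0=A^ju=(-n\cdot an)^j\partial_n^iu\quad\text{on }\Gamma_0.$$

If $i=2j-1$, we use the operator $A^j-(A^*)^j=2\sum_{l=0}^{j-1}A^lB(A^*)^{j-1-l}$. It has order $i$, and it gives

$$0=2j(-n\cdot an)^{j-1}(b\cdot n)\,\partial_n^iu\quad\text{on }\Gamma_0.$$

In both cases $\partial_n^iu=0$ on $\Gamma_0$, and the claim follows by induction.

The analytic function $t\mapsto\partial_nS(t)u_0|_{\Gamma_0}$ has the derivatives $\partial_n(-A)^ju|_{\Gamma_0}=0$ at $t=\tau$. Hence it vanishes for all $t>0$, and [b] gives $u_0=0$, a contradiction.

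Finally, $A^*u=-2Bu=-2(b\cdot n)\partial_nu$ on $\Gamma$. If $u_0\ge0$, then $\partial_nu<0$ on $\Gamma$ by the strong maximum principle and Hopf's lemma. Thus $k=1$, and Theorem 4.1 gives (1.4). ∎

### 4.2. Noisy data

A *spectral method* returns $q(H)K^*f$, where $q$ is bounded on the spectrum of $H$. We allow $q$ to depend on $f$, on $\delta$, and even on $u$. This covers ordinary and iterated Tikhonov regularization and truncated singular value decomposition. It also covers the Landweber and unpreconditioned conjugate gradient iterations for the normal equation, started at zero and stopped by any rule.

**Corollary 4.3.** *If $u$ has finite index $k$, then, as $\delta\to0$,*

$$\sup_{\|f-Ku\|\le\delta}\ \inf_q\|q(H)K^*f-u\|\sim C_u\Big(\frac T{|\ln\delta|}\Big)^{k+1/4}.$$

*Proof.* Let $\gamma=\delta^2/\|u\|^2$ and $f=K(I-E_\gamma)u$. Then $\|f-Ku\|\le\delta$, and $E_\gamma q(H)K^*f=0$ for all $q$. Hence the error is at least $\|E_\gamma u\|$. Conversely, Tikhonov regularization with $\beta=\delta^2|\ln\delta|^{2k+2}$ has error at most $\|e_\beta\|+|\ln\delta|^{-k-1}$ for all admissible $f$. Apply Theorem 4.1 to both bounds. ∎

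**Remark 4.4.** In the regime of [6] one has $h^p=O(\delta)$ and $\beta=\delta^\alpha$ with $0<\alpha<1$. For the discretizations admitted there, the discrete and continuous minimizers differ by $O(h^p/\beta)$ [6, Theorem 2.4]. The noise contributes $O(\delta/\sqrt\beta)$. Both terms are positive powers of $\delta$, so for a state of finite index $k$ the error of the discrete minimizer is asymptotic to

$$C_u\Big(\frac{2T}{\alpha|\ln\delta|}\Big)^{k+1/4}.$$

By Corollary 4.3, the best spectral method improves on this, asymptotically and for worst-case noise, by exactly the factor $(2/\alpha)^{k+1/4}$.

**Remark 4.5.** The obstruction comes from penalizing the state at the artificial initial time. Suppose that $\tau$ is known and $\|u_0\|\le1$. Apply Tikhonov regularization to $S(T+\tau)$ with $\beta=\delta^2$, as in Miller's method [12]. The minimizer $v$ satisfies $\|v-u_0\|\le3$ and $\|S(T+\tau)(v-u_0)\|\le3\delta$. Then (3.2), with $T+\tau$ in place of $T$, gives

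$$\|S(\tau)v-u\|\le\delta^{\tau/(T+\tau)-o(1)}.$$

The data therefore determine $u$ to Hölder accuracy, although for crossing winds no spectral method for (1.1) attains it.

### 4.3. Later states

For self-adjoint $A$ and $u=S(\tau)u_0$, the spectral theorem gives

$$\|S(t)e_\beta\|=O\big(\beta^{\min\{1,(t+\tau)/(2T)\}}\big),\qquad\|S(t)H_\beta^{-1}\|=O\big(\beta^{\min\{1,t/(2T)\}}\big).$$

A crossing wind removes the gain from $\tau$ on $[0,T]$, and it halves the limiting exponent of the prediction error.

**Theorem 4.6.** *Assume $b\cdot n\not\equiv0$, and let $t$ be fixed and $\beta\to0$.*

1. *If $u=S(\tau)u_0\ne0$ and $0\le t\le T$, then $\|S(t)e_\beta\|=\beta^{t/(2T)+o(1)}$.*
2. *If $t\ge T$, the worst error over all $\|u\|\le1$ is $\|S(t)H_\beta^{-1}\|=\beta^{1/2+o(1)}$.*

*Proof.* (1) The upper bound follows from (3.2) with $\mu=\lambda$, since $\|Ke_\beta\|\le\sqrt\beta\|u\|$. For the lower bound, let $k$ be the index of $u$, which is finite by Theorem 4.2. By (4.1), $X_+^*e_\beta$ and $X_+^*u$ differ by an exponentially small term. Lemma 3.3 and Theorem 4.1 now give

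$$e^{t(1+\epsilon)\lambda+o(\lambda)}\|S(t)e_\beta\|\ge\|(I-X_+)e_\beta\|\ge\big(1-(1+\epsilon)^{-k-1/4}-o(1)\big)\|e_\beta\|.$$

The right-hand side is $e^{-o(\lambda)}$, and $\epsilon$ is arbitrary.

(2) The upper bound follows from $\|KH_\beta^{-1}\|\le\sqrt\beta$. Choose a unit vector $v\in\mathcal R(S(1)^*)$ and put $w=S(t-T)^*v$. Let $\widetilde E_\beta$ denote the spectral projections of $KK^*$. Theorems 4.1 and 4.2, applied to $A^*$, give $\|\widetilde E_\beta w\|\sim C\lambda^{-k'-1/4}$ with $C>0$ and $k'$ finite. Furthermore,

$$\|S(t)H_\beta^{-1}\|\ge\|H_\beta^{-1}K^*w\|=\|\beta K^*(\beta+KK^*)^{-1}w\|\ge\tfrac12\beta^{(1+\epsilon)/2}\|(\widetilde E_\beta-\widetilde E_{\beta^{1+\epsilon}})w\|.$$

For small $\beta$ the last norm is at least $c_\epsilon\lambda^{-k'-1/4}$ with $c_\epsilon>0$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

## 5. Tangential winds

If the wind is tangent to $\Gamma$, the index may be infinite. For a compactly supported wind this happens for every state with a history. We show that (1.3) nevertheless fails in general. In this section $d\ge2$ and $a$ is a constant multiple of the identity; after rescaling time, $L=-\Delta$. Consider the linear space

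$$\mathcal U=\{u_0\in L^2(\Omega):S(\tau)u_0\in\mathcal R(H^\nu)\text{ for some }\nu>0\}.$$

We call a nonempty open subset of $\Gamma$ *curved* if the second fundamental form is nonzero at each of its points. Such subsets exist because $\Omega$ is bounded.

**Theorem 5.1.** *Let $d\ge2$ and $L=-\Delta$.*

1. *Assume that $b$ vanishes on a curved subset of $\Gamma$, as every no-slip wind does. Then $\mathcal U$ is dense in $L^2(\Omega)$ if and only if $b\equiv0$.*
2. *Assume that $d=2$, $\operatorname{div}b=0$, and $c$ is constant. Then $\mathcal U$ is dense if and only if either $b\equiv0$, or $\Omega$ is a disc or a concentric annulus and $b$ is a rigid rotation about its center.*

*In these exceptional cases $\mathcal R(S(\tau))=\mathcal R(H^{\tau/(2T)})$.*

Thus, for all other winds in these two classes, the releases that yield a Hölder condition lie in a proper closed subspace. The proof requires three lemmas. The first says that a Hölder condition forces a history under the *reversed* wind.

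**Lemma 5.2.** *If $u\in\mathcal R(H^\nu)$ with $0<\nu\le1/2$, then $u\in\mathcal R(S(s)^*)$ for $0<s<2\nu T$.*

*Proof.* Put $\gamma_j=e^{-2Tj}$, $g_0=(I-E_1)u$, and $g_j=(E_{\gamma_{j-1}}-E_{\gamma_j})u$ for $j\ge1$. Then $u=\sum g_j$ and $\|g_j\|\le Ce^{-2\nu Tj}$. Moreover $g_j=K^*w_j$ with $\|w_j\|\le e^{Tj}\|g_j\|$. Let $v_j=S(T-s)^*w_j$. By (3.2) for $A^*$, with $t=T-s$ and $\mu=j$,

$$\|v_j\|\le e^{(s-2\nu T)j+o(j)}.$$

Hence $\sum v_j$ converges, and $u=S(s)^*\sum v_j$. ∎

In the next two lemmas, functions are extended smoothly across $\Gamma$. Only their Taylor series at points of $\Gamma$ matter.

**Lemma 5.3.** *If $\mathcal U$ is dense, then for each $x\in\Gamma$ the Taylor series at $\xi=0$ of*

$$F_x(\xi)=b(x+\xi)\cdot\xi$$

*is even in the normal component of $\xi$. In particular $b\cdot n=0$.*

*Proof.* Let $\mathcal D=\bigcap_jD(A^j)$ and $\mathcal D^*=\bigcap_jD((A^*)^j)$. The bounded map $S(\tau):L^2\to D(A^j)$ has dense range, because $(A+\sigma)^j\mathcal R(S(\tau))\supset\mathcal R(S(\tau))$ for large $\sigma$. Therefore $S(\tau)\mathcal U$ is dense in each $D(A^j)$. By Lemma 5.2 it is contained in $\mathcal D^*$. Continuity of the traces in [a] gives $\mathcal D\subset\mathcal D^*$.

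Let $\rho$ be the distance to $\Gamma$. The conditions $A^iv|_\Gamma=0$ determine each even derivative $\partial_\rho^{2i}v|_\Gamma$ from the normal derivatives of lower order. By Borel's lemma, the odd derivatives of $v\in\mathcal D$ can be prescribed arbitrarily. The same statements hold for $\mathcal D^*$. Given $v\in\mathcal D^*$, choose $v'\in\mathcal D\subset\mathcal D^*$ with the same odd derivatives. Then $v-v'$ is flat on $\Gamma$, so $v\in\mathcal D$. Thus $\mathcal D=\mathcal D^*$, and this space is invariant under $A$, $A^*$ and $B$.

The $j$-fold commutator $W=[A,[A,\dots,[A,B]\dots]]$ therefore maps $\mathcal D$ into functions that vanish on $\Gamma$. It has order at most $j+1$. Up to a nonzero constant factor, its symbol of that order is $(\xi\cdot\nabla_x)^j(b(x)\cdot\xi)$, which is $j!$ times the term of degree $j+1$ in $F_x$. Eliminating $\partial_\rho^2$ by means of $A$, we can write near $\Gamma$

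$$W=\sum_i(P_i+Q_i\partial_\rho)A^i,$$

with tangential operators $P_i$ and $Q_i$ of orders at most $j+1-2i$ and $j-2i$. For $v\in\mathcal D$ we obtain $\sum_iQ_i\partial_\rho A^iv=0$ on $\Gamma$.

The traces of $\partial_\rho A^iv$ can be prescribed independently, since they equal $(-1)^i\partial_\rho^{2i+1}v$ plus terms of lower normal order. Hence all $Q_i$ vanish on $\Gamma$. The symbol of $W$ there is consequently a polynomial in $|\xi|^2$ and the tangential components of $\xi$, so it is even in the normal component. ∎

**Lemma 5.4.** *Let $\mathcal U$ be dense. Under the hypothesis of Theorem 5.1(1),*

*(α) $b$ is flat on a nonempty open set $\Gamma_0\subset\Gamma$.*

*Under the hypothesis of Theorem 5.1(2), either (α) holds, or*

*(β) some component $\Gamma_0$ of $\Gamma$ is a circle, on which $b$ agrees to infinite order with a nonzero rigid rotation about its center.*

*Proof.* Write $N=-n$, and let $\rho$ be the signed distance to $\Gamma$, positive in $\Omega$.

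(1) Let $b=0$ on the curved set $\Gamma_0$. Suppose that near $\Gamma_0$

$$b=\rho^j(b_1+b_2\nabla\rho),\qquad b_1\cdot\nabla\rho=0,$$

with $j\ge1$ and smooth $b_1,b_2$. This holds for $j=1$. By induction, it suffices to show that $b_1$ and $b_2$ vanish on $\Gamma_0$.

Fix $x\in\Gamma_0$ and a unit tangent vector $e$ with normal curvature $\kappa\ne0$; such vectors are dense among the unit tangent vectors. Put $y=x+t(e+\eta N)$. By Lemma 5.3, the Taylor series of $b(y)\cdot(e+\eta N)$ in $(t,\eta)$ is even in $\eta$. Writing $O_i$ for terms of total degree at least $i$, we have

$$\rho(y)=t(\eta-\kappa t/2)+O_3,\qquad\nabla\rho(y)\cdot(e+\eta N)=\eta-\kappa t+O_2.$$

The term of degree $2j$ in the series is $(b_1(x)\cdot e)\,t^j(\eta-\kappa t/2)^j$. It is even in $\eta$ only if $b_1(x)\cdot e=0$. Hence $b_1=0$ on $\Gamma_0$, and so $b_1(y)=O_2$. The term of degree $2j+1$ is now

$$b_2(x)\,t^j(\eta-\kappa t/2)^j(\eta-\kappa t).$$

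The roots $\eta=\kappa t/2$ and $\eta=\kappa t$ have the same sign, so evenness forces $b_2(x)=0$.

(2) Let $\Gamma_0$ be a component of the set where the curvature $\kappa$ is nonzero. Parametrize it by arc length $s$, with $e=x'$, $e'=\kappa N$ and $N'=-\kappa e$. Let $\psi$ be a local stream function of $b$, and let $\Psi(s,y,z)$ be the Taylor series in $(y,z)$ of $\psi(x(s)+ye+zN)$. With $\mathcal J=y\partial_z-z\partial_y$, we have $F_{x(s)}=\pm\mathcal J\Psi$, and the chain rule gives

$$(\partial_s-\partial_y)\Psi=\kappa\mathcal J\Psi. \tag{5.1}$$

Split $\Psi=\Psi^{e}+\Psi^{o}$ into its even and odd parts in $z$. Since $\mathcal J$ reverses this parity, Lemma 5.3 says that $\mathcal J\Psi^{e}=0$. Hence $\Psi^{e}=V(s,r)$ is a formal series in $r=y^2+z^2$. The even and odd parts of (5.1) become

$$V_s-2yV_r=\kappa\mathcal J\Psi^{o},\qquad(\partial_s-\partial_y)\Psi^{o}=0.$$

Averaging each homogeneous term of the first equation over the unit circle gives $V_s=0$. That equation then reads $\mathcal J(\Psi^{o}+2zV_r/\kappa)=0$. A series that is both radial and odd is zero, so $\Psi^{o}=-2zV_r/\kappa$. The second equation now gives

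$$(1/\kappa)'\,V_r=2yV_{rr}/\kappa.$$

The two sides have opposite parity in $y$, so both vanish. Thus $V_r$ is a constant $\omega/2$ along $\Gamma_0$, and $\omega\kappa'=0$. Consequently

$$\Psi=\mathrm{const}+\frac\omega2\big(y^2+(z-1/\kappa)^2\big).$$

If $\omega=0$, then (α) holds. Otherwise $\kappa$ is a nonzero constant on $\Gamma_0$. Then $\Gamma_0$ is closed as well as open in $\Gamma$, so it is a full circle, and (β) holds. ∎

It remains to carry this information from the boundary into the interior. The wind is not assumed to be analytic; we use analyticity in time instead.

*Proof of Theorem 5.1.* Let $\mathcal U$ be dense, and let $\Gamma_0$ be given by Lemma 5.4. Consider the functionals

$$\Lambda(v)=\int_{\Gamma_0}\ell\,\partial_nv.$$

In case (α), take any $\ell\in C_c^\infty(\Gamma_0)$ and put $\theta=0$. In case (β), $B$ agrees to infinite order on $\Gamma_0$ with $\omega_0\partial_\vartheta$, where $\vartheta$ is the polar angle and $\omega_0\ne0$. Here take $\ell=e^{-il\vartheta}$, $l\in\mathbb Z$, and put $\theta=2il\omega_0$.

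In both cases $\Lambda(2Bv)=\theta\Lambda(v)$ for smooth $v$, and the coefficients of $[A,B]$ are flat on $\Gamma_0$. Expanding $(A-2B)^j$ and moving the factors $B$ to the left, we obtain

$$\Lambda((A^*)^jv)=\Lambda((A-\theta)^jv),\qquad v\in C^\infty(\overline\Omega),\quad j\ge0. \tag{5.2}$$

Let $u_0\in\mathcal U$. By Lemma 5.2, $u=S(\tau)u_0=S(s)^*v_0$ for some $s>0$ and $v_0\in L^2$. The functions $\Lambda(S(s+t)^*v_0)$ and $e^{\theta t}\Lambda(S(\tau+t)u_0)$ are analytic for $t>-\min(s,\tau)$. By (5.2), they have the same Taylor series at $t=0$. Therefore

$$\Lambda(S(t)^*u)=e^{\theta t}\Lambda(S(t)u),\qquad t>0. \tag{5.3}$$

By density, (5.3) holds for all $u\in L^2$.

Now let $v\in C_c^\infty(\Omega)$. Differentiate (5.3) in $t$ with $u=v$, and compare the result with (5.3) for $u=A^*v$. This yields

$$\Lambda(S(t)(2B-\theta)v)=0,\qquad t>0. \tag{5.4}$$

In case (α), it follows that $\partial_nS(t)Bv=0$ on $\Gamma_0$ for all $t>0$. By [b], $Bv=0$ for every such $v$, so $b\equiv0$.

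In case (β), differentiate (5.4) and compare the result with (5.4) for $Av$. We find $\Lambda(S(t)[A,B]v)=0$ for all $l$, so $[A,B]v=0$ by [b]. The second-order part of this commutator gives $\partial_ib_j+\partial_jb_i=0$ in $\Omega$. Since $\Omega$ is connected, $b$ is an infinitesimal rigid motion, and it must be the rotation found on $\Gamma_0$. As $b\cdot n=0$, all components of $\Gamma$ are circles with the same center. Hence $\Omega$ is a disc or an annulus.

Conversely, in the exceptional cases $S(t)=e^{-t(L+c)}U(t)$. Here $U(t)$ is the identity or a rotation of the variable, so it is unitary and commutes with $L+c$. Thus $H=e^{-2T(L+c)}$ and $S(\tau)=H^{\tau/(2T)}U(\tau)$. ∎

## 6. Two examples

**Example 6.1** (constant wind). Let $\Omega=(0,1)$, with constant coefficients and $b\ne0$. This includes the equation used in the experiments of [6, Section 7]. The eigenfunction $u=e^{bx/(2a)}\sin\pi x$ is positive and analytic, and it has a history of every length. Nevertheless, (1.4) gives

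$$\|e_\beta\|^2\sim\frac{8\pi}5\,b^2\sqrt a\,\big(1+e^{b/a}\big)\Big(\frac{2T}{|\ln\beta|}\Big)^{5/2},$$

whereas $\|e_\beta\|=O(\beta)$ when $b=0$. These are limits for fixed coefficients and a fixed state. We make no claim about the error at the particular values of $\beta$ tested in [6], and the constant in (1.4) can be very small for a plume far from the boundary.

**Example 6.2** (the role of curvature). Theorem 5.1(1) does not extend to no-slip winds in dimension one. On $(0,\pi)$ let $L=-d^2/dx^2$, $w=(2+\cos x)^{1/2}$, and $A=wLw^{-1}$. The wind $b=-\sin x/(2+\cos x)$ is nonzero and vanishes at both endpoints. Multiplication by $w^2$ shifts sine frequencies by at most one, so it maps $\mathcal R(e^{-\tau L})$ into $\mathcal R(e^{-TL})$ when $\tau>T$. Therefore

$$\mathcal R(S(\tau))=w\,\mathcal R(e^{-\tau L})\subset w^{-1}\mathcal R(e^{-TL})=\mathcal R(K^*)=\mathcal R(H^{1/2}).$$

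In particular, the failure of (1.3) in Theorem 5.1 does not follow from non-normality alone.

## References

1. S. Agmon and L. Nirenberg, *Properties of solutions of ordinary differential equations in Banach space*, Comm. Pure Appl. Math. 16 (1963), 121–239.
2. M. van den Berg and P. B. Gilkey, *Heat content asymptotics of a Riemannian manifold with boundary*, J. Funct. Anal. 120 (1994), 48–71.
3. N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
4. S.-E. Chorfi, *Logarithmic convexity of evolution equations and application to inverse problems*, arXiv:2506.19954.
5. A.-E. Christensen and J. Johnsen, *Final value problems for parabolic differential equations and their well-posedness*, Axioms 7 (2018), article 31.
6. A. Drăgănescu and T. F. Dupont, *Optimal order multilevel preconditioners for regularized ill-posed problems*, Math. Comp. 77 (2008), 2001–2038.
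7. H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.
8. M. Haase, *The Functional Calculus for Sectorial Operators*, Birkhäuser, 2006.
9. T. Hohage, *Regularization of exponentially ill-posed problems*, Numer. Funct. Anal. Optim. 21 (2000), 439–464.
10. T. Hohage and F. Weidling, *Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods*, SIAM J. Numer. Anal. 55 (2017), 598–620.
11. S. G. Krein and O. I. Prozorovskaya, *Analytic semigroups and incorrect problems for evolutionary equations*, Dokl. Akad. Nauk SSSR 133 (1960), 277–280.
12. K. Miller, *Least squares methods for ill-posed problems with a prescribed bound*, SIAM J. Math. Anal. 1 (1970), 52–74.
13. A. Neubauer, *On converse and saturation results for Tikhonov regularization of linear ill-posed problems*, SIAM J. Numer. Anal. 34 (1997), 517–527.
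14. J.-C. Saut and B. Scheurer, *Unique continuation for some evolution equations*, J. Differential Equations 66 (1987), 118–139.
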